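# Worst-Case Growth of the Sample Spread in Dynamic Mean Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic (or blurring) mean shift replaces every sample by a local average of the samples. On a Gaussian population it is known to preserve the mean and shrink the covariance. We determine how badly these properties can fail on $n$ arbitrary samples, for a Gaussian kernel of fixed isotropic bandwidth in exact arithmetic. Within $N\ge n$ iterations, the total variance grows by a factor of at most $O(\min\{n,(n^2\log N)^{1/3}\})$, in any dimension. In every fixed dimension $d\ge2$, finely tuned data sets attain this bound up to a factor $n^{\varepsilon}$, once $n$ is large and $N$ exceeds a polynomial in $n$ that depends on $d$ and $\varepsilon$. For $d\ge2$, the growth exponent is therefore $2/3$ for polynomially many iterations and $1$ for unlimited iterations. In the latter case the covariance determinant can grow by $n^{d-o(1)}$, and the limit point can lie $n^{1/2-o(1)}$ standard deviations from the sample mean. Both exponents are optimal.

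## 1 Introduction

Mean shift [1, 2] looks for the modes of a data set by repeatedly moving points to kernel-weighted averages of the samples. In its *static* form (SMS) the samples stay fixed. In its *dynamic* form (DMS), also called blurring mean shift, the moved points become the samples of the next iteration. Zhang, Kwok and Tang [3] explained the speed of DMS through three properties of Gaussian populations: the mean is preserved, the covariance determinant decreases, and the samples converge to the original mean (their Propositions 1–3). Carreira-Perpiñán [4] showed that the convergence is cubic in the same model.

Much of this theory has since been freed from the Gaussian model. For arbitrary finite data, the convex hulls of the iterates are nested, and with a Gaussian kernel all samples converge to one point [2, 5]. Yamasaki and Tanaka [6] obtained convergence rates for a wide class of kernels. These results, however, control the mean and the covariance only through the convex hull, which allows the variance of $n$ samples to grow by a factor of order $n$. Symmetric consensus dynamics never increase the variance (see [7]), but DMS normalizes its weights and is not symmetric. Drift of the mean [8] and increase of the variance [9] have been observed in opinion models with heterogeneous agents. For DMS, we know of no published example with unbounded growth, and of no bound of smaller order than the one given by the hull.

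In this paper, we find the worst-case growth as a function of the number $N$ of iterations. Let
$$\Phi(n,N)=\min\{n,\ (n^2\log N)^{1/3}\}.$$
For a Gaussian kernel and $N\ge n$, the total variance grows by a factor $O(\Phi(n,N))$ at most (Theorem 1). For fixed $d\ge2$ and $\varepsilon>0$, large $n$ and $N\ge n^{C(d,\varepsilon)}$, there are data sets whose variance grows by $n^{-\varepsilon}\Phi(n,N)$ in all directions at once (Theorem 2). On these data sets, DMS carries every sample far from the original mean, while SMS moves no sample by more than one bandwidth. The data are not Gaussian, so they limit extensions of [3] and do not contradict its population analysis.

The construction rests on the fact that well-separated clusters nearly conserve their center weighted by the *squares* of their sizes. For large $B$, one cluster of size $mB^{-1/4}$ thus outweighs $B$ clusters of size $m/B$. If they are joined by a chain of single samples, the small cluster pulls in the larger total mass. The merged cluster can then pull in a still larger mass. Chains between heavy clusters also appear in the running-time lower bound of Wedin and Hegarty [10] for the flat kernel. Our chains must contract without breaking, and we tune them by a fixed point argument.

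Section 2 fixes the notation, and Section 3 analyzes groups of samples that are far from all others. The upper bound is proved in Section 4 and the lower bound in Section 5. Section 6 concludes.

## 2 The Dynamic Mean Shift Algorithm

Let $\mathbf x_1^{(0)},\dots,\mathbf x_n^{(0)}\in\mathbb R^d$, with repetitions allowed. After rescaling, the bandwidth is $1$ and the kernel is $K(\mathbf x)=e^{-\|\mathbf x\|^2/2}$. DMS is the iteration $\mathbf x_i^{(t+1)}=M_t(\mathbf x_i^{(t)})$, where
$$M_t(\mathbf x)=\sum_jP_j(\mathbf x)\,\mathbf x_j^{(t)},\qquad P_j(\mathbf x)=\frac{w_jK(\mathbf x_j^{(t)}-\mathbf x)}{\sum_l w_lK(\mathbf x_l^{(t)}-\mathbf x)},\tag{1}$$
and all $w_j=1$. Other weights will serve as a proof device. The Jacobian of $M_t$ is the covariance matrix of the samples under $P(\mathbf x)$ (cf. [11]). Hence
$$\|\nabla M_t(\mathbf x)\|\le V(\mathbf x),\quad \|M_t(\mathbf x)-\mathbf x\|^2\le V(\mathbf x),\quad\text{where } V(\mathbf x)=\sum_jP_j(\mathbf x)\|\mathbf x_j^{(t)}-\mathbf x\|^2.\tag{2}$$

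We write $\boldsymbol\mu^{(t)}$ and $\boldsymbol\Sigma^{(t)}$ for the sample mean and covariance (normalized by $n$), $|\cdot|$ for the determinant of a matrix, and $\sigma^2=\operatorname{tr}\boldsymbol\Sigma^{(0)}$.

**Proposition 1.** *For all $t$ and $i$, $\boldsymbol\Sigma^{(t)}\preceq n\boldsymbol\Sigma^{(0)}$ and $\|\mathbf x_i^{(t)}-\boldsymbol\mu^{(0)}\|^2\le n\sigma^2$.*

*Proof.* Take $\boldsymbol\mu^{(0)}=\mathbf 0$. The samples stay in their initial convex hull, so $(\mathbf u'\mathbf x_i^{(t)})^2\le\max_j(\mathbf u'\mathbf x_j^{(0)})^2\le n\,\mathbf u'\boldsymbol\Sigma^{(0)}\mathbf u$ for every $\mathbf u$. Both claims follow. □

## 3 Isolated Groups of Samples

In this section, $n$ exceeds an absolute constant, and
$$100\sqrt{\log n}\le g\le\sqrt n,\qquad T=e^{g^2/2}\ge n^{5000},\qquad L=\sqrt{3\log n}.$$
Let $t_1-t_0\le T^5$. A set $\mathcal C$ of samples is *$g$-isolated* on $[t_0,t_1]$ if, at each time $t_0\le t<t_1$, its members are moved by a map (1) with the following weights. For $j\in\mathcal C$, $w_j=1$. For $j\notin\mathcal C$, $w_j\in[0,1]$, and $w_j=0$ unless $\mathbf x_j^{(t)}$ is at distance at least $10g$ from all samples of $\mathcal C$.

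Fix such a set $\mathcal C$. Below, all times lie in $[t_0,t_1]$ and all indices range over $\mathcal C$.

### 3.1 Energy and Fusion of the Samples

Suppressing $t$ where convenient, put
$$K_{ij}=K(\mathbf x_i-\mathbf x_j),\qquad f_i=\sum_jK_{ij},\qquad \mathbf v_i=\frac1{f_i}\sum_jK_{ij}(\mathbf x_j-\mathbf x_i),$$
$$E_t=\sum_{i,j}K_{ij},\qquad q_t=\max_{i,j}K_{ij}\|\mathbf x_i-\mathbf x_j\|.$$
The kernel equals $T^{-100}$ at distance $10g$, and $f_i\ge1$. Therefore
$$\mathbf x_i^{(t+1)}=\mathbf x_i+\mathbf v_i+\mathbf e_i,\qquad\|\mathbf e_i\|\le T^{-50}.\tag{3}$$
Part (iii) of the next lemma combines the known ascent property of the energy [6, 12] with a summation across a cut, as used for consensus systems [13].

**Lemma 1.**

(i) *One iteration moves each sample of $\mathcal C$ by at most $L$, and multiplies each distance in $\mathcal C$ by at most $L^2$.*

(ii) *$\mathcal C$ stays within $T^{-45}$ of its convex hull at any earlier time.*

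(iii) *$E_{t+1}-E_t\ge q_t^2/n^3-T^{-49}$. In particular, $\sum_{t_0\le t<t_1}q_t^2\le n^6$.*

*Proof.* If $\mathbf x$ is within distance $1$ of a sample of $\mathcal C$, Jensen's inequality gives $e^{V(\mathbf x)/2}\le ne^{1/2}$, so $V(\mathbf x)\le L^2$. By (2), this bounds the steps, and also the growth of distances that are at most $1$. Larger distances grow by a factor of at most $1+2L\le L^2$. This proves (i). Part (ii) follows from (3), since $\mathbf x_i+\mathbf v_i$ lies in the hull.

By convexity of the exponential, $K(\mathbf z+\mathbf a)\ge K(\mathbf z)(1-\mathbf z'\mathbf a-\|\mathbf a\|^2/2)$. So moving each $\mathbf x_i$ by $\mathbf v_i$ raises $E$ by at least
$$2\sum_if_i\|\mathbf v_i\|^2-\frac12\sum_{i,j}K_{ij}\|\mathbf v_i-\mathbf v_j\|^2=\frac12\sum_{i,j}K_{ij}\|\mathbf v_i+\mathbf v_j\|^2\ge2\sum_i\|\mathbf v_i\|^2.$$
The errors $\mathbf e_i$ change $E$ by at most $T^{-49}$. Suppose that the pair $(a,b)$ attains $q_t>0$. Let $\mathbf u$ be the unit vector along $\mathbf x_b-\mathbf x_a$, and let $I=\{i:\mathbf u'\mathbf x_i\le\mathbf u'\mathbf x_a\}$. The terms inside $I$ cancel, so
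$$\sum_{i\in I}f_i\,\mathbf u'\mathbf v_i=\sum_{i\in I,\,j\notin I}K_{ij}\,\mathbf u'(\mathbf x_j-\mathbf x_i)\ge q_t.$$
Thus $q_t^2\le n^3\sum_i\|\mathbf v_i\|^2$, which gives the first claim of (iii). The second follows from $0\le E_t\le n^2$. □

Call a time $t<t_1$ *quiet* if $q_t\le n^{-10}$. Call two samples *close* if their distance is at most $2n^{-10}$. Call a set of samples *fused* if its diameter is at most $\exp(-n^{27})$.

**Lemma 2.**

(i) *At most $n^{26}$ times $t<t_1$ are not quiet. At a quiet time, each pair is close or has $K_{ij}\le n^{-10}$, and the next iteration at least halves the distance of each close pair.*

(ii) *A fused subset of $\mathcal C$ has diameter at most $\exp(-n^{26})$ at all later times.*

(iii) *If $\mathcal C$ has diameter at most $g/2$ at some time $t\le t_1-T$, then it is fused at $t_1$.*

*Proof.* (i) The count follows from Lemma 1(iii). If $re^{-r^2/2}\le n^{-10}$, then $r\le2n^{-10}$ when $r\le1$, and $e^{-r^2/2}\le n^{-10}$ when $r\ge1$. Now let $\mathbf x$ lie on the segment joining a close pair. Every sample of positive weight is either within $4n^{-10}$ of $\mathbf x$ or at distance at least $4\sqrt{\log n}$. Hence $V(\mathbf x)\le1/2$, and (2) applies.

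(ii) While a pair is close, its distance can grow only at times that are not quiet. By Lemma 1(i) and induction, the distance never exceeds $L^{2n^{26}}\exp(-n^{27})\le\exp(-n^{26})$.

(iii) The diameter stays below $g/2+1$, so from time $t$ on it is at most $T^{1/3}q$. By Lemma 1(iii), it falls to $n^{-10}$ or less within $T/2$ iterations. From then on every time is quiet, and the diameter is halved in each iteration. □

### 3.2 Collapse of a Chain

The next result reads the dynamics backwards. If several clusters meet at nearly the same moment, then they must have started almost equally spaced. Fix an axis, and call the coordinate along it the *abscissa*.

**Proposition 2.** *Let $t_1-t_0=\lfloor T^5\rfloor$, and partition $\mathcal C$ into $k\ge2$ nodes $\mathcal C_1,\dots,\mathcal C_k$ of sizes $m_1,\dots,m_k$. Suppose that at time $t_0$ each node is fused, and $\mathcal C$ lies within $g/100$ of a line making an angle of at most $1/10$ with the axis. Let $X_p(t)$ be the abscissa of a representative sample of $\mathcal C_p$, interpolated linearly between integer times. Suppose that for some real $s\in[T^{1/4},T^4]$,*
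$$X_p(t_0+s)-X_1(t_0+s)=(p-1)/n,\qquad p=2,\dots,k.\tag{4}$$
*Put $\gamma=\sqrt{2\log s}\in[g/2,2g]$. Then:*

(a) *When the numbers $X_p(t_0)$ are sorted, consecutive differences lie in $[0.8\gamma,1.2\gamma]$.*

(b) *At time $t_1$, all abscissae in $\mathcal C$ are within $14k\sqrt{\log n}$ of $\sum_pm_p^2X_p(t_0)/\sum_pm_p^2$.*

(c) *$\mathcal C$ is fused at time $t_1$.*

*Proof.* By Lemma 2(ii), each node has diameter at most $\exp(-n^{26})$ throughout. Let $t_*=\lfloor t_0+s\rfloor$. By (4) and Lemma 1(i), at time $t_*$ all abscissae lie in an interval of length $3L$, while any two representatives are at least $1/(nL^2)$ apart.

Two points within $w$ of the given line, at distance $r$ from each other, have abscissae differing by at least
$$0.99r-4w.\tag{5}$$
With $w=g/100+1$, this shows that $\mathcal C$ has diameter at most $g/2$ at time $t_*$. Lemma 2(iii) gives (c).

*Upper bound on the gaps.* For $t\le t_*$, let
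$$R_t=\sqrt{2\log(t_*-t+1)+30\log n},$$
so that $3L<R_t\le3g$. Suppose that at time $t$ the abscissae split into a left part and a right part, more than $R_t+2$ apart. While the two parts are at least $R_t$ apart, (3) shows that the largest abscissa of the left part rises by at most $nR_te^{-R_t^2/2}+T^{-50}$ per iteration. Up to time $t_*$ these increments total less than $1$. The symmetric statement holds for the right part. So the parts are still more than $3L$ apart at $t_*$, a contradiction.

Hence consecutive representatives differ in abscissa by at most $R_t+3$ at time $t$. Since $\gamma\ge50\sqrt{\log n}$, we have $R_{t_0}+3\le1.2\gamma$.

*Lower bound on the gaps.* By Lemma 2(i), the $n^{55}$ times preceding $t_*$ contain $2n^{27}$ consecutive quiet times. Let $t'$ be the first of these, and note that $t'-t_0\ge s/2$. Two representatives that were close at $t'$ would become fused, and would then be less than $1/(nL^2)$ apart at $t_*$. So no two are close at $t'$.

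Let $U_t$ be the sum of $K_{ij}$ over ordered pairs in different nodes. By Lemma 2(i), $U_{t'}\le n^{-8}$. Since $E_t-U_t$ is within $T^{-100}$ of $\sum_pm_p^2$, Lemma 1(iii) gives
$$U_{t+1}-U_t\ge q_t^2/n^3-T^{-48}.\tag{6}$$
It follows that
$$U_t\le2n^{-8}\quad(t_0\le t\le t'),\qquad\sum_{t_0\le t<t'}q_t^2\le2n^{-5}.\tag{7}$$
In particular, up to time $t'$ different nodes are at distance at least $1$, and so $U_t\le n^2q_t$.

Suppose that $U_{t_0}>n^8/s$. Then (6) gives, by induction, $U_{t+1}\ge U_t+U_t^2/(2n^7)$ for $t_0\le t<t'$. So $1/U_t$ falls by at least $1/(4n^7)$ per iteration, which forces $t'-t_0\le4s/n$. This is a contradiction, and therefore $U_{t_0}\le n^8/s$. At time $t_0$, the representatives are thus at least $\sqrt{\gamma^2-16\log n}\ge0.99\gamma$ apart. Now (5), with $w\le\gamma/50$, completes the proof of (a).

*The weighted center.* Let
$$\mathbf W_t=\Big(\sum_pm_p\sum_{i\in\mathcal C_p}\mathbf x_i^{(t)}\Big)\Big/\sum_pm_p^2.$$
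We have $\sum_if_i\mathbf v_i=\mathbf 0$ and $\|\mathbf v_i\|\le nq_t$, and $|f_i-m_p|\le U_t+T^{-100}$ for $i\in\mathcal C_p$. Hence $\|\mathbf W_{t+1}-\mathbf W_t\|\le n^4q_t^2+T^{-49}$ for $t<t'$. By (7), $\|\mathbf W_{t'}-\mathbf W_{t_0}\|\le1$.

At time $t'$, the abscissae of $\mathcal C$ span an interval of length at most $k(R_{t'}+3)\le13k\sqrt{\log n}$. This interval contains the abscissa of $\mathbf W_{t'}$. Lemma 1(ii) now gives (b). □

***Remark:*** The proposition does not say in which order the nodes start, since DMS need not preserve the order of abscissae when $d\ge2$. The order will be obtained by continuation in Section 5.2.

## 4 Upper Bound on the Growth

**Theorem 1.** *There is an absolute constant $C$ such that, for every data set of $n\ge2$ samples in any dimension, every $N\ge n$ and every $t\le N$, DMS satisfies*
$$\operatorname{tr}\boldsymbol\Sigma^{(t)}\le C\,\Phi(n,N)\operatorname{tr}\boldsymbol\Sigma^{(0)}.$$

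*Proof.* By Proposition 1, we may assume that $n$ is large and that $g=100\sqrt{\log N}$ is at most $\sqrt n$. It then suffices to show that $\operatorname{tr}\boldsymbol\Sigma^{(t)}=O((gn)^{2/3}\sigma^2)$. Take $\boldsymbol\mu^{(0)}=\mathbf 0$.

Start with singleton classes, and merge two classes whenever their initial convex hulls are within $11g$ of each other. By Lemma 1(ii) and induction on time, every final class is $g$-isolated on $[0,N]$. So a sample in a class of initial diameter $\Delta$ stays within $\Delta+1$ of its starting point.

By induction on the merges, the projection of a class on any line has no gap longer than $11g$. Project along a diameter of the class. The projected hull contains an interval of length $\Delta/4$ at distance at least $\Delta/4$ from $0$, and this interval contains at least $\lfloor\Delta/(44g)\rfloor$ samples. If $\Delta\ge44g$, this gives $\Delta^3=O(gn\sigma^2)$. If $\Delta<44g$, the same bound follows from $\Delta^2\le4n\sigma^2$. So every sample stays within
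$$R=O((gn\sigma^2)^{1/3})+1$$
of its starting point. If $\sigma\ge1/100$, then $\operatorname{tr}\boldsymbol\Sigma^{(t)}\le2\sigma^2+2R^2=O((gn)^{2/3}\sigma^2)$.

Now let $\sigma<1/100$. Call the samples with $\|\mathbf x_i^{(0)}\|\le1/10$ the *core*. At most $100\sigma^2n\le n/100$ samples lie outside the core. While the core has diameter at most $1/5$, every $\mathbf x$ in its hull satisfies
$$V(\mathbf x)\le\frac1{25}+\frac{(n/100)(2/e)}{0.9n}<1.$$
By (2) and induction, distances in the core never increase. At most $200\sigma^2n^2$ ordered pairs are not contained in the core, and each of their distances grows by at most $2R$. Therefore
$$\operatorname{tr}\boldsymbol\Sigma^{(t)}=\frac1{2n^2}\sum_{i,j}\|\mathbf x_i^{(t)}-\mathbf x_j^{(t)}\|^2\le2\sigma^2+800\sigma^2R^2=O((gn)^{2/3}\sigma^2).\qquad\square$$

## 5 Data Sets with Nearly Maximal Growth

Fix $d\ge2$ and $\delta\in(0,1/10]$. In this section $n$ is large, and $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with bounds depending only on $d$ and $\delta$.

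### 5.1 Layout of the Samples

The mass is carried outwards in *stages* $j$, from distance $\rho_j$ to distance $\rho_{j+1}$. Each stage consists of successive pulls, indexed by *levels* $\ell=1,\dots,\Lambda$. Put
$$Q=10^6,\qquad\Lambda=\lceil16/\delta^2\rceil,\qquad B=\lceil n^{\delta^2/4}\rceil,$$
$$g_j=\Lambda n^{(j-1)\delta}\sqrt{\log n},\qquad g_{j,\ell}=Q^\ell g_j,\qquad b_{j,\ell}=g_{j,\ell}/400.$$
Assume that $\log N\ge4\Lambda^2Q^{2\Lambda}\log n$. Let $J$ be the largest integer with $g_{J,\Lambda}\le\frac12\min\{\sqrt n,\sqrt{\log N}\}$. Then $1\le J\le1/\delta$, and every $g_{j,\ell}$ with $j\le J$ is admissible as $g$ in Section 3. For $1\le j\le J$, put
$$\alpha_j=B^{-2(J-j+1)},\qquad\rho_j=g_j/\alpha_j,\qquad\rho_{J+1}=D=n^\delta(ng_J)^{1/3},\qquad\nu_j=\rho_{j+1}/g_j.$$
Using $g_J\le\sqrt n$, we obtain
$$B^{2J}=O(n^{\delta/2}),\quad Bg_{j,\Lambda}=o(\rho_j),\quad\rho_j=o(\rho_{j+1}),\quad g_{j,\Lambda}=o(g_{j+1}),\quad\nu_j\ge n^\delta.\tag{8}$$

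Fix affinely independent unit vectors $\mathbf u_0,\dots,\mathbf u_d$, each with first coordinate at least $1/2$. Each $\mathbf u_r$ is the axis of one tree of samples. That tree is laid out in a plane through the origin, with abscissa $X$ along $\mathbf u_r$ and an orthogonal coordinate $Y$.

A *block* with parameters $(m,j,\ell,a)$ is a set of $m$ samples, organized recursively. If $j=0$ or $m\le\nu_j$, it is a *leaf*, whose samples all start at one point. Otherwise it is a *chain*. A chain has the *line* $Y=aX+b_{j,\ell}$, and has $k=\lceil\rho_{j+1}/g_{j,\ell}\rceil$ nodes:

- Node $k$ is the *anchor*, a block with parameters $(\lfloor mB^{-1/4}\rfloor,j,\ell-1,a)$.
- Nodes $B+1,\dots,k-1$ are single samples, which count as leaves.
- Nodes $p=1,\dots,B$ are the *loads*. They share the remaining samples as equally as possible. Load $p$ is a block with parameters $(m_p,\ j-1,\ \Lambda,\ a+(2+p/B)b_{j,\ell}/\rho_j)$.

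Since $B+1<k\le m/4$ and $m>n^\delta$, all nodes are nonempty. No chain has level $0$, because $nB^{-\Lambda/4}\le1$. The anchor dominates the squared sizes:
$$\sum_{p<k}m_p^2\le4m^2/B+m=O(B^{-1/2})\,m_k^2.\tag{9}$$

The $d+1$ roots share the $n$ samples as equally as possible, and have $(j,\ell,a)=(J,\Lambda,0)$. They are chains, since $\nu_J\le n^{1/3+\delta}$. Every leaf starts on the line of its parent, at an abscissa still to be chosen. The representative of a leaf is any one of its samples, and that of a chain is the representative of its first node.

A *bundle* consists of a chain of level $\Lambda$, its anchor, the anchor of that anchor, and so on, as long as these are chains. The chains of a bundle share the stage $j$ and the slope $a$. The slopes of all bundles descending from it are $a+O(\alpha_j)$. In particular, all slopes are $O(B^{-2})$.

Time is divided into *epochs* $(j,\ell)$, in lexicographic order. Epoch $(j,\ell)$ has scale $g=g_{j,\ell}$ and lasts $\lfloor T^5\rfloor$ iterations, where $T=e^{g^2/2}$. The last epoch ends at a time $t_{\rm end}\le J\Lambda N^{5/8}\le N$. A chain $c$ of stage $j$ and level $\ell$ belongs to epoch $(j,\ell)$, whose starting time we denote by $t_c$.

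The *groups* of an epoch are the maximal sets among the leaves and the chains of that or earlier epochs. They partition the samples. Each group is either *active*, meaning a chain of the current epoch, or *waiting*, meaning a leaf or an earlier chain that is a node of a later chain.

### 5.2 Tuning the Chains

We first work with a modified iteration, depending on $\lambda\in[0,1]$. Every line is replaced by $Y=\lambda(aX+b_{j,\ell})$, and the leaves start on these lines. In an epoch of scale $g$, let $\Delta_t$ be the least distance between samples of different groups. Each group is moved by (1), with weight $1$ on its own samples and weight
$$\lambda\cdot\operatorname{clip}_{[0,1]}\!\big(\Delta_t/(10g)-1\big)\tag{10}$$
on all others. Here $\operatorname{clip}_I$ is the nearest-point map onto the interval $I$. Every group is then $g$-isolated during the epoch. If $\lambda=1$ and $\Delta_t\ge20g$ at all times, the modified iteration is DMS.

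The unknowns are the vector $\mathbf z$ of initial abscissae of the leaves, and a number $s_c\in[T^{1/4},T^4]$ for each chain $c$, where $T$ refers to the epoch of $c$. A *solution* is a triple $(\lambda,\mathbf z,\mathbf s)$ satisfying the following equations.

- **(E1)** Each chain $c$ satisfies (4), with $t_0=t_c$ and $s=s_c$.
- **(E2)** The representative of each root has abscissa $D$ at time $t_{\rm end}$.
- **(E3)** Each chain $c$ of stage $j$ satisfies $s_c=\operatorname{clip}_{[T^{1/4},T^4]}\big(s_c+X_1(t_c)-\rho_j\big)$.

A solution is *good* if every chain $c$, at time $t_c$, lies within $g/100$ of its line and satisfies $X_1(t_c)\le\dots\le X_k(t_c)$. The *height* of a point, relative to a chain or bundle of slope $a$, is $Y-\lambda aX$.

**Lemma 3.** *In a good solution, every node is fused at the start of its parent's epoch, and moves by less than $1$ while it waits. Moreover, the following hold for each chain $c$ of epoch $(j,\ell)$, with $g=g_{j,\ell}$ and $b=b_{j,\ell}$.*

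(i) *At time $t_c$, we have $X_1=\rho_j$, $\ 0.4g\le X_{p+1}-X_p\le2.4g$, and $X_k\le1.05\rho_{j+1}$.*

(ii) *At time $t_c$, nodes that are leaves have height $\lambda b+o(b)$. If load $p$ is a chain, its height is $\lambda(2+p/B)b+o(b)$. If the anchor is a chain, its height is at most $4b/Q$ in absolute value. While $c$ is active or waiting, its heights are at most $4b$ in absolute value.*

*In particular, all inequalities in the definition of a good solution are strict.*

*Proof.* We first use induction on the epochs. Waiting groups are fused at the end of each epoch by Lemma 2(iii), and move by $o(1)$ by Lemma 1(ii). Proposition 2 applies to every active chain, and shows that it too ends the epoch fused. There are $O(1)$ epochs, so the first assertion follows. Lemma 1(ii) also shows that each tree stays within $o(1)$ of its plane.

(i) The bounds on the gaps follow from Proposition 2(a) and the assumed order. Let $Z_c$ be the abscissa of the representative of $c$ at the end of its epoch. By Proposition 2(b), (9) and $g\ge Q\Lambda\sqrt{\log n}$,
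$$|Z_c-X_k(t_c)|\le14k\sqrt{\log n}+O(B^{-1/2}kg)\le\frac{\rho_{j+1}}{100\Lambda}.\tag{11}$$

We now proceed from the roots downwards. Suppose that the top chain of a bundle of stage $j$ has $Z_c=(1+o(1))\rho_{j+1}$. For a root this is (E2). If the anchor of $c$ is a chain $c'$, then $Z_{c'}=X_k(t_c)$. So (11) gives
$$0.95\rho_{j+1}\le X_k(t_c)\le1.05\rho_{j+1}\tag{12}$$
for every chain $c$ of the bundle.

If $s_c=T^4$, then (E3) gives $X_1(t_c)\ge\rho_j$, and the gaps are at least $1.6g$. Thus $X_k(t_c)\ge1.5\rho_{j+1}$. If $s_c=T^{1/4}$, then $X_1(t_c)\le\rho_j$, and the gaps are at most $0.6g$. Thus $X_k(t_c)\le0.7\rho_{j+1}$. Both cases contradict (12). So $s_c$ is an interior point, and (E3) gives $X_1(t_c)=\rho_j$.

The loads of $c$ therefore have abscissae $\rho_j+O(Bg)=(1+o(1))\rho_j$. This is the hypothesis needed for their own bundles, and (i) follows.

(ii) Here we proceed from the leaves upwards. A leaf starts on the line and moves by less than $1$. The bound for the anchor is the inductive hypothesis. If load $p$ is a chain, its height relative to its own slope is at most $4b_{j-1,\Lambda}=o(b)$ in absolute value. Its slope exceeds $a$ by $(2+p/B)b/\rho_j$, and its abscissa is $(1+o(1))\rho_j$. This gives the stated height. So all heights are at most $3.1b$ in absolute value at $t_c$, and at most $4b$ afterwards by Lemma 1(ii).

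Finally, (ii) places $c$ within $2.1b<g/100$ of its line at time $t_c$, and (i) makes the order strict. □

We use the following theorem of Browder [14]. *If $\Omega\subset\mathbb R^m$ is nonempty, compact and convex, and $F:[0,1]\times\Omega\to\Omega$ is continuous, then $\{(\lambda,\omega):F(\lambda,\omega)=\omega\}$ has a connected subset that meets both $\{0\}\times\Omega$ and $\{1\}\times\Omega$.*

**Proposition 3.** *There is a good solution with $\lambda=1$.*

*Proof.* By Lemma 1(i), every sample stays within $LN$ of its starting point, whatever $(\lambda,\mathbf z)$ is. So (E1) and (E2) take the form
$$\mathbf A\mathbf z+\mathbf r(\lambda,\mathbf z,\mathbf s)=\mathbf 0,$$
where $\mathbf r$ is continuous and bounded. Here $\mathbf A\mathbf z$ lists the initial differences $X_p(0)-X_1(0)$ of all chains, and the initial abscissae of the root representatives.

The matrix $\mathbf A$ is square, because the forest has $d+1+\sum_c(k_c-1)$ leaves. If $\mathbf A\mathbf z=\mathbf 0$, then descending from the roots shows that every representative has initial abscissa $0$. So $\mathbf A$ is invertible. The solutions are therefore the fixed points of the continuous map that sends $\mathbf z$ to $-\mathbf A^{-1}\mathbf r$, and each $s_c$ to the right side of (E3). This map takes the product of a large cube and the intervals for the $s_c$ into itself. Browder's theorem gives a connected set $\Gamma$ of solutions that meets both $\lambda=0$ and $\lambda=1$.

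Every solution with $\lambda=0$ is good. Indeed, the groups do not interact, and each tree stays on its axis, which is the line of each of its chains. On that axis the map (1) is nondecreasing, since its derivative is a variance. An inequality $X_p(t_c)\ge X_{p+1}(t_c)$ would thus persist through the epoch and contradict (E1).

The good solutions form a closed subset of $\Gamma$ by continuity, and an open subset by the last statement of Lemma 3. Hence every solution in $\Gamma$ is good. □

### 5.3 Separation of the Groups

**Proposition 4.** *In a good solution with $\lambda=1$, we have $\Delta_t\ge20g$ throughout every epoch, where $g$ is the scale of the epoch. Up to time $t_{\rm end}$, the modified iteration is therefore DMS.*

*Proof.* Consider a time in epoch $(j,\ell)$. The *home* of an active group is the group itself, and the home of a waiting group is its parent. Homes belong to the current epoch or to later ones. By Lemma 3, a group whose home has stage $i$ and level $\ell'$ has abscissae in $[\rho_i-2,\,1.1\rho_{i+1}]$, and heights at most $4b_{i,\ell'}$ in absolute value. Consequently, if its home lies in or below a bundle of stage $i$ and slope $a$, its samples satisfy
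$$Y/X=a+O(\alpha_i).\tag{13}$$
All abscissae are at least $\rho_j/2$. Take samples from two different groups. There are five cases.

*The homes coincide.* Both groups are waiting nodes of a chain of scale $g'\ge Qg$. By Lemma 3(i), the samples are at least $0.4g'-3\ge20g$ apart.

*The homes are different chains of one bundle.* Let their lines have offsets $b<b'$, so that $b'\ge Qb\ge2500g$. The group with the later home is a waiting node. It is not the anchor, because the anchor contains the other group. Its height is therefore at least $(1-o(1))b'$, while the other height is at most $4b$. The distance is at least $b'/4\ge20g$.

*One home lies in a bundle $\beta$ of stage $i$, and the other in a bundle strictly below $\beta$.* Then $j<i$. The loads of $\beta$ that are chains finish only at the end of stage $i-1$, so the first group is a leaf. Its abscissa is at least $\rho_i-2$, and its height is within $2$ of one of the numbers $b_{i,\ell'}$.

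The second sample lies in a load of some chain of $\beta$, whose line has offset $b$, say. Its abscissa is at most $1.1\rho_i$. If this abscissa is below $0.9\rho_i$, the distance is at least $\rho_i/20$. Otherwise, (13) applied to that load shows that its height relative to $\beta$ lies in $[1.7b,3.4b]$. The height of the leaf is at most $b+2$ or at least $Qb-2$, so the distance is at least $b/4$. In both cases the distance exceeds $g_i\ge20g$.

*The homes lie in one tree, in different bundles, neither below the other.* Then the samples lie in different loads of one bundle, of some stage $i>j$. The slopes of these loads differ by at least $\alpha_i/B$, while $\alpha_{i-1}=\alpha_i/B^2$. By (13), the two ratios $Y/X$ differ by at least $\alpha_i/(2B)\ge B\alpha_j/2$. Both ratios lie in $[-1,1]$, and both abscissae are at least $\rho_j/2$. So the distance is at least $B\alpha_j\rho_j/8=Bg_j/8\ge20g$.

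*The homes lie in different trees.* Seen from the origin, each sample is within an angle $o(1)$ of the axis of its tree. The distance is therefore $\Omega(\rho_j)$, which exceeds $20g$ by (8).

So the weight (10) always equals $1$. □

### 5.4 Growth Rates

**Theorem 2.** *For every $d\ge2$ and $\varepsilon>0$ there is a constant $C$ with the following property. For all $n\ge C$ and $N\ge n^C$, there are $n$ samples in $\mathbb R^d$ with nonsingular covariance, and a time $t\le N$, at which DMS satisfies*
$$\boldsymbol\Sigma^{(t)}\succeq n^{-\varepsilon}\,\Phi(n,N)\,\sigma^2\,\mathbf I.$$
*Moreover, $\|\mathbf x_i^{(t')}-\boldsymbol\mu^{(0)}\|^2\ge n^{-\varepsilon}\Phi(n,N)\,\sigma^2$ for all $i$ and all $t'\ge t$.*

*Proof.* Take $\delta=\min\{\varepsilon/5,1/10\}$, the data set of Propositions 3 and 4, and $t=t_{\rm end}$.

We first bound the initial spread. There are $O(B^J)$ chains. In a chain of stage $j$, the leaves other than loads contain at most $2\nu_j$ samples, and by Lemma 3 they start within $2\rho_{j+1}$ of the origin. The loads that are leaves start within $2\rho_j$ of the origin. For $j\ge2$ they contain at most $B\nu_{j-1}$ samples per chain, and for $j=1$ they contain at most $n$ samples altogether. Hence
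$$\sum_i\|\mathbf x_i^{(0)}\|^2\le4n\rho_1^2+O(B^{J+1})\max_{j\le J}\rho_{j+1}^3/g_j.$$
By (8), $\rho_1^2=O(n^\delta\log n)$. For $j<J$, we have $\rho_{j+1}^3/g_j=O(n^{5\delta/2}g_{j+1}^2)=O(n^{1+5\delta/2})$. For $j=J$, this ratio equals $n^{1+3\delta}$. Therefore
$$\sigma^2+\|\boldsymbol\mu^{(0)}\|^2\le n^{4\delta}.\tag{14}$$

At time $t_{\rm end}$, root $r$ is fused at $D(\mathbf u_r+o(1))$, by (E2), Proposition 2(c) and Lemma 3(ii). The roots have asymptotically equal sizes, and the $\mathbf u_r$ are affinely independent. So $\boldsymbol\Sigma^{(t)}\succeq c_dD^2\mathbf I$ for some $c_d>0$. By Proposition 1, $\boldsymbol\Sigma^{(0)}$ is then nonsingular.

All samples have first coordinate at least $D/3$ at time $t$, and the nested hulls preserve this. Since $D\ge n^{1/3}$, (14) shows that they stay at distance at least $D/4$ from $\boldsymbol\mu^{(0)}$.

Finally, the maximality of $J$ gives $g_J=\Omega(n^{-\delta}\min\{\sqrt n,\sqrt{\log N}\})$, and hence $D^2\ge\Phi(n,N)$. Both claims now follow from (14). □

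**Corollary 1.** *Fix $d\ge2$, and let $\mathbf x^*$ denote the point to which DMS converges. Over all data sets of $n$ samples with nonsingular covariance, and all times $t$,*
$$\sup\frac{\operatorname{tr}\boldsymbol\Sigma^{(t)}}{\operatorname{tr}\boldsymbol\Sigma^{(0)}}=n^{1-o(1)},\qquad\sup\frac{|\boldsymbol\Sigma^{(t)}|}{|\boldsymbol\Sigma^{(0)}|}=n^{d-o(1)},\qquad\sup\frac{\|\mathbf x^*-\boldsymbol\mu^{(0)}\|}{\sigma}=n^{1/2-o(1)}.$$

*Proof.* The upper bounds follow from Proposition 1. For the lower bounds, apply Theorem 2 with $N=\lceil e^n\rceil$, and use $\sigma^2\mathbf I\succeq\boldsymbol\Sigma^{(0)}$. □

***Remark:*** For $d\ge2$, polynomially many iterations suffice for growth $n^{2/3-\varepsilon}$. By Theorem 1, growth $n^{2/3+\eta}$ of the total variance, with $\eta>0$ fixed, requires $\exp(\Omega(n^{3\eta}))$ iterations.

***Remark:*** The growth on these data is caused by updating the samples. Distinct leaves start at least $0.4g_{1,1}$ apart, by Lemma 3 and Proposition 4. The static map $M_0$ therefore sends the unit ball around each leaf into itself, and SMS never takes a sample farther than one bandwidth from its starting point.

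## 6 Conclusions

We have determined how far the shrinking and mean-preserving properties of dynamic mean shift extend beyond Gaussian populations. For a Gaussian kernel in a fixed dimension $d\ge2$, the worst-case variance growth within $N$ iterations is $\min\{n,(n^2\log N)^{1/3}\}$ up to a factor $n^\varepsilon$, provided that $n$ is large and $N\ge n^{C(d,\varepsilon)}$. With unlimited iterations, the bounds given by the convex hull have the best possible exponents.

The extremal data sets are finely tuned and the constants are very large, so these are worst-case results and say nothing about typical data. The exact growth on the line, and the growth within a small polynomial number of iterations, remain open.
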